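# Uniform last-iterate rates of the unconstrained extragradient algorithm characterize Hilbert spaces among infinite-dimensional uniformly smooth and 2-uniformly convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a uniformly smooth and 2-uniformly convex real Banach space. We study the worst-case residual of the $N$th iterate of the extragradient algorithm with a fixed admissible step size. The worst case is taken over unconstrained problems with a monotone 1-Lipschitz map, whose starting point and one solution lie in the unit ball. We prove that it tends to zero as $N\to\infty$ if and only if $E$ is finite-dimensional or a Hilbert space. In all other cases, including $l_p$ and $L_p[0,1]$ for $1<p<2$, it stays above a positive constant. The maps giving the lower bound depend on $N$ and are inverse strongly monotone. The lower bound also holds for the Krasnoselskii-type algorithm, Popov's algorithm and the proximal point algorithm.

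**MSC:** Primary 47J25; secondary 47H05; 47J20; 46C15

**Keywords:** Subgradient extragradient algorithm; Variational inequality; Last-iterate convergence; Characterization of Hilbert spaces

## 1 Introduction

Let $E$ be a uniformly smooth and 2-uniformly convex real Banach space with dual $E^*$ and normalized duality map $J$. Given a closed convex set $D\subset E$ and a map $f:E\to E^*$, the *variational inequality problem* asks for $v\in D$ with

$$\langle y-v,f(v)\rangle\ge0,\quad\forall y\in D.\tag{1.1}$$

For $D=E$ this is the equation $f(v)=0$. We call $f$ *monotone* if $\langle x-y,f(x)-f(y)\rangle\ge0$ for all $x,y$, and *1-inverse strongly monotone* if

$$\langle x-y,f(x)-f(y)\rangle\ge\|f(x)-f(y)\|^2,\quad\forall x,y\in E.$$

Maps of the second kind are monotone and 1-Lipschitz.

Korpelevich [11] introduced the extragradient method for (1.1) in Euclidean space. Censor *et al.* [5] replaced its second projection by a projection onto a half-space. Using Alber's generalized projection $\Pi$ [1], Chidume and Nnakwe [6] carried this method to Banach spaces in the form

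$$\begin{cases}y_k=\Pi_DJ^{-1}(Jv_k-\tau f(v_k)),\\ T_k=\{w\in E:\langle w-y_k,Jv_k-\tau f(v_k)-Jy_k\rangle\le0\},\\ Jv_{k+1}=\beta Jv_k+(1-\beta)J\Pi_{T_k}J^{-1}(Jv_k-\tau f(y_k)).\end{cases}\tag{1.2}$$

They also allowed a relatively nonexpansive map in the last line, which we take to be the identity. Below, $\alpha$ is the convexity constant in (3.1).

**Theorem 1.1** (Chidume and Nnakwe, [6]) *Let $f$ be monotone and $K$-Lipschitz, let (1.1) be solvable, and let $0<\tau<\alpha/K$ and $0\le\beta<1$. If $J$ is weakly sequentially continuous, then $\{v_k\}$ converges weakly to a solution.*

In [6, Sect. 5], the constant parameter $\beta$ is recommended on the grounds of geometric speed, but no rate is proved. In Hilbert space the speed is now understood. Golowich *et al.* [7] showed that the worst-case residual of the last extragradient iterate is at least of order $N^{-1/2}$. The matching upper bound is as follows.

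**Theorem 1.2** (Gorbunov *et al.*, [8]; Cai *et al.*, [4]) *Let $E=D$ be a Hilbert space and $\beta=0$. Let $f$ be monotone and $K$-Lipschitz with a zero $v^*$, and let $0<\tau<1/K$. Then $\|f(v_N)\|\le C(\tau,K)\|v_1-v^*\|N^{-1/2}$.*

Euclidean results with constraints and with adaptive steps are given in [4] and [17].

For other geometries, Nemirovski [13] proved a rate for the *averaged* iterates. Azizian *et al.* [2] obtained last-iterate rates under a second-order sufficiency condition at the solution. The closest negative result known to us is that of Cai *et al.* [3]. They showed that optimistic multiplicative weights and related methods have no game-independent last-iterate rate, using $2\times2$ games with an equilibrium near the boundary of the simplex. These results leave open whether the last iterate of (1.2) has any uniform rate in a space such as $l_p$, even without constraints.

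Motivated by [6], we settle this question for $D=E$ in every uniformly smooth and 2-uniformly convex space. For $\beta=0$, *a uniform rate exists exactly when $E$ is finite-dimensional or its norm comes from an inner product* (Theorem 4.8). In every other such space, and for every $\beta\in[0,1)$, the residual can exceed a fixed positive constant at any prescribed iteration (Theorem 4.6). Neither weak continuity of $J$ nor further differentiability of the norm is assumed.

## 2 Methods

Section 3 collects the known results that we use. Section 4 contains the proofs, and Sect. 5 compares the theorems with earlier work.

In a Hilbert space, the speed of a trajectory of a monotone map never increases. We construct a trajectory whose speed has doubled infinitely often in the past, at a summable cost in norm. A non-Euclidean plane in $E^*$ supplies one nonlinear scalar function, and Dvoretzky's theorem supplies room in which to rotate (Sect. 4.1). Small periodic signals, passed through this nonlinearity, make up for the loss of monotonicity caused by acceleration (Sects. 4.2 and 4.3). We then discretize the trajectory and extend the resulting data to a map on $E$ (Sect. 4.4). Section 4.5 treats the positive cases.

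Moving energy from scale to scale by a designed nonlinear interaction is in the spirit of Tao [18]. Our correction terms follow the classical method of averaging. Specifying an operator by finitely many pairwise inequalities is standard in performance estimation [16].

## 3 Preliminaries

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. The following facts are standard [1, 19].

1. $J$ is a bijection, and it is uniformly continuous on bounded sets.
2. $E^*$ is uniformly convex, and $J^{-1}=\nabla\frac12\|\cdot\|_{E^*}^2$ is Lipschitz.
3. There is $\alpha\in(0,1]$ such that

$$\alpha\|x-y\|^2\le\phi(x,y),\quad\forall x,y\in E.\tag{3.1}$$

**Lemma 3.1** (Chidume and Nnakwe, [6, Lemma 4.2]) *Let $f$ be monotone and 1-Lipschitz, $0<\tau<\alpha$ and $\beta=0$. For every solution $v^*$ of (1.1), the iterates (1.2) satisfy*

$$\phi(v^*,v_{k+1})\le\phi(v^*,v_k)-(1-\tau/\alpha)\phi(y_k,v_k).$$

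**Lemma 3.2** (Dvoretzky and Milman, see [12]) *Let $G_1,\dots,G_r$ be Lipschitz real functions on an infinite-dimensional Banach space $Z$. For every $m\ge1$ and $\eta>0$ there is a linear map $\iota:\mathbb R^m\to Z$ such that, on the Euclidean unit sphere, $\|\iota z\|$ is within $\eta$ of 1 and each $G_i\circ\iota$ oscillates by at most $\eta$.*

**Lemma 3.3** (Kirszbraun, [10]) *Let $\Lambda>0$, and let $G$ map a subset of a Euclidean space into that space, with*

$$\langle x-y,G(x)-G(y)\rangle\ge\Lambda|G(x)-G(y)|^2.$$

*Then $G$ extends to the whole space with the same inequality.*

This is Kirszbraun's theorem applied to the nonexpansive map $I-2\Lambda G$.

Hilbert norms are denoted by $|\cdot|$. For functions $U,V$ of a real variable with values in a Hilbert space, put

$$[U,V](s,t)=\langle U(s)-U(t),V(s)-V(t)\rangle.$$

If $L$ is skew-symmetric, then

$$[U,\dot U]=[U,\dot U-LU],\qquad\langle U,\dot U\rangle=\langle U,\dot U-LU\rangle.\tag{3.2}$$

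Bounds on derivatives of Lipschitz functions are understood almost everywhere.

## 4 Main result

### 4.1 The algorithm and a model of the dual space

For $D=E$ we have $T_k=E$, and (1.2) takes the following form.

**Algorithm 1** Given $v_1\in E$, $\tau>0$ and $\beta\in[0,1)$, let

$$\begin{cases}Jy_k=Jv_k-\tau f(v_k),\\ Jv_{k+1}=Jv_k-(1-\beta)\tau f(y_k),\quad\forall k\ge1.\end{cases}$$

In Sects. 4.1–4.4 we make the following assumptions.

$C_1$ The space $E$ is uniformly smooth and 2-uniformly convex.

$C_2$ The space $E$ is infinite-dimensional, and its norm does not come from an inner product.

Fix a two-dimensional subspace $X\subset E^*$ in which the parallelogram law fails. Let $H$ be a separable infinite-dimensional real Hilbert space. Choosing an auxiliary Euclidean norm on $X$ makes $W=X\oplus H$ a Hilbert space.

**Lemma 4.1** *There is an equivalent norm $\|\cdot\|_0$ on $W$ with the following properties.*

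(a) *For every finite-dimensional $H_0\subset H$ there are linear maps $\iota_m:X\oplus H_0\to E^*$ with $\|\iota_m\xi\|\to\|\xi\|_0$ for all $\xi$.*

(b) *The gradient $R=\nabla\frac12\|\cdot\|_0^2$ exists and is Lipschitz.*

(c) *There are $w_0,w_1\in X$ and functions $g<0$ and $\kappa>0$ on a compact interval around 0, with $g'$ and $\kappa$ Lipschitz, such that the following holds. If $g(\zeta)+\frac12|z|^2=0$, then $\xi=(w_0+\zeta w_1,z)$ satisfies $\|\xi\|_0=1$ and*

$$\langle R\xi,(\zeta'w_1,z')\rangle=\kappa(\zeta)\big(g'(\zeta)\zeta'+\langle z,z'\rangle\big),\quad\forall\zeta'\in\mathbb R,\ z'\in H.\tag{4.1}$$

(d) *We have $g'(\zeta)=g'(0)+\gamma\zeta+n(\zeta)$, where $\gamma\in\mathbb R$, the function $n$ does not change sign, and $|n(\zeta)|\ge c\zeta^2$ for some $c>0$.*

*Proof* Apply Lemma 3.2, with $\eta=1/m$, to the functions $\|w+r\,\cdot\,\|$ on $E^*$, where $(w,r)$ runs over a finite $1/m$-net of the ball of radius $m$ in $X\times\mathbb R$. By the Arzelà–Ascoli theorem, a subsequence of the resulting maps $\iota'_m$ satisfies

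$$\|w+\iota'_mz\|\to\mathcal N(w,|z|)$$

for a continuous function $\mathcal N$, all $w\in X$ and all finitely supported $z\in l_2$.

Put $\|(w,z)\|_0=\mathcal N(w,|z|)$. This is a seminorm which is even in each variable. Hence it lies between $\max\{\|w\|,|z|\}$ and $\|w\|+|z|$, and (a) follows.

Since $J^{-1}$ is Lipschitz, $E^*$ satisfies an inequality

$$\|\xi+\eta\|^2+\|\xi-\eta\|^2-2\|\xi\|^2\le C\|\eta\|^2.$$

By (a), this inequality passes to $\|\cdot\|_0$, which gives (b). Uniform convexity passes to $\|\cdot\|_0$ as well.

For $\|w\|<1$ there is a unique $\varrho(w)>0$ with $\mathcal N(w,\varrho(w))=1$. By convexity, $\partial_r\mathcal N>0$ at this point. Thus $\varrho$ has a locally Lipschitz derivative. Also $\varrho(0)=1$, and strict convexity gives $\varrho(w)\to0$ as $\|w\|\to1$.

Suppose that $\varrho^2$ is a polynomial of degree at most two on every chord of the unit ball. The diameters then give $\varrho(w)^2=1-\|w\|^2$. By homogeneity, $t\mapsto\|w+tw'\|^2$ is a quadratic polynomial for all $w,w'\in X$, with leading coefficient $\|w'\|^2$. This implies the parallelogram law, a contradiction.

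So $g(\zeta)=-\frac12\varrho(w_0+\zeta w_1)^2$ has a nonaffine derivative for some $w_0,w_1$. Implicit differentiation gives (c), with $\kappa=\partial_r\mathcal N/\varrho$.

Choose a compact interval and a sign such that $\pm(g'-A)$ is negative somewhere, where $A$ is the affine interpolant of $g'$ at the endpoints. For small $c>0$, the function $\pm(g'-A)-c\zeta^2$ has an interior minimum. Moving the origin to this point gives (d). □

From now on, $c$ and $C$ denote positive constants that are independent of $N$ and of the indices $j,j_0$ below. We write $A\lesssim B$ if $A\le2^{C\sqrt j}B$. The index $j$ is always sufficiently large.

### 4.2 Periodic signals

We first select amplitudes. Let $\mathcal M(a)=\max_{|\zeta|\le a}|n(\zeta)|$, so that $ca^2\le\mathcal M(a)\le Ca$. For large $l$, let $s_l$ be the least $a$ with $\mathcal M(a)=16^{-l}$.

Given $j$, put $k=\lfloor\sqrt j\rfloor$. There are at least $k/200-1$ integers $l$ with $k^2\le400l<(k+1)^2$. The product of their ratios $s_{l+1}/s_l$ is at least $c2^{-(k+1)^2/100}$. Hence one of these ratios is at least $\theta_j:=2^{-3k}$. Choose such an $l$, depending only on $k$, and put $a_j=s_l$ and $M_j=16^{-l}$. Both sequences are nonincreasing, and

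$$\begin{gathered}M_j=2^{-j/100+O(\sqrt j)},\qquad cM_j\le a_j\le C\sqrt{M_j},\\ \max\{|n(a_j)|,|n(-a_j)|\}=\mathcal M(a_j)=M_j,\qquad\mathcal M(\theta_ja_j)\le M_j/16.\end{gathered}\tag{4.2}$$

Fix $h\in C_c^\infty(0,1)$ with $\int h=0$ and $\int h^2=-g(0)$, and put

$$\Gamma(u)=\int h(t)h(t+u)\,dt,\qquad\Psi(u)=\Gamma(u)-\Gamma(2u).$$

These functions are smooth, even and supported in $[-1,1]$, and they have integral zero. Moreover, $\Gamma(0)-\Gamma(u)\ge c\min\{u^2,1\}$, and $|\Psi(u)|\le K_0u^2$ for some $K_0>0$.

A *pulse* is a function $\psi\in C_c^\infty(\mathbb R)$ with $|\psi|\le a_j$. Its *profile* is

$$P_\psi(u)=-\int n(\psi(t))\big(\psi'(t+u)+\psi'(t-u)\big)\,dt.$$

A profile is smooth and even, vanishes at 0, and has integral zero. Translating a pulse preserves its profile, and reversing time changes the sign of the profile. We write $\|\psi\|_{r,2}$ for the norm of the Sobolev space $W^{r,2}(\mathbb R)$.

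**Lemma 4.2** *There are a power of two $\ell\ge8$, independent of $j$, and numbers $\Lambda_j$ with $a_jM_j\lesssim\Lambda_j\le Ca_jM_j$ that have the following property. For any $B$ and any weights $\pi_1,\dots,\pi_B\in(0,2/B]$ with sum 1, there are pulses $\psi_i$ supported in $[\ell/4,3\ell/4]$ such that*

$$|\psi_i'|\lesssim a_j,\qquad\|\psi_i\|_{4,2}\lesssim a_j^{1/4},\qquad\|\psi_i\|_{6,2}\lesssim a_j^{-3/4},\tag{4.3}$$

$$\sum_i\pi_iP_{\psi_i}(u)\le\Lambda_j\Big(-\Psi(u)+\big(C\theta_j+2^{C\sqrt j}/B\big)\min\{u^2,1\}\Big).\tag{4.4}$$

*The constants do not depend on $B$.*

*Proof* We omit the index $j$ and consider $u\ge0$. By time reversal, we may assume that $n\ge0$. Fix an even smooth function $\varphi$, supported in $[-1,1]$, with $0\le\varphi\le1$, $\varphi=1$ near 0 and $\int\varphi=1$.

*Step 1: small $u$.* Fix a compactly supported $C^1$ function $\Sigma$ with $|\Sigma|\le1$ such that

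- $\Sigma(t)=2t-t|t|$ on $[-1,1]$, and $\Sigma=\pm1$ on $\pm[1,2]$;
- $\Sigma$ is smooth for $|t|>1$, and returns to zero so slowly that $\int_{|t|>1}|\Sigma'''|\le1/8$.

Then $\Sigma'''$ equals $2\delta_{-1}-4\delta_0+2\delta_1$ plus a term of total variation at most $1/8$.

Let $\psi_0$ be the convolution of $a\Sigma$ with $\eta^{-1}\varphi(\cdot/\eta)$, where $\eta=c_0\sqrt a$. By (4.2), we can fix $c_0>0$ such that $4a\eta^2\operatorname{Lip}(n)\le M/2$. Since $\|\psi_0^{(3+r)}\|_{L_2}\le Ca\eta^{-r-1/2}$, this pulse satisfies (4.3). We have

$$-P_{\psi_0}''(u)=\int\big(n(\psi_0(t+u))+n(\psi_0(t-u))\big)\psi_0'''(t)\,dt,$$

so $|P_{\psi_0}''|\le CaM$.

Let $u\le\theta/4$. If $n(a)=M$ and $|t-1|\le\eta$, then $|\psi_0(t+u)-a|\le4a\eta^2$, and so $n(\psi_0(t+u))\ge M/2$. If instead $n(-a)=M$, the same bound holds for $n(\psi_0(t-u))$ when $|t+1|\le\eta$. For $|t|\le\eta$ we have $|\psi_0(t\pm u)|\le\theta a$, and so $n(\psi_0(t\pm u))\le M/16$. Since $n\ge0$, it follows that

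$$-P_{\psi_0}''(u)\ge2a\frac M2-4a\frac M8-\frac a8\,2M=\frac{aM}4.$$

Hence the function

$$\Phi=\Psi+\frac{8K_0}{aM}P_{\psi_0}$$

is nonpositive on $[0,\theta/4]$. Also $\Phi(0)=\Phi'(0)=0$, $|\Phi''|\le C$ and $\int_0^\infty\Phi=0$, and the support of $\Phi$ is bounded independently of $j$.

Multiply $\Phi$ by a cutoff that increases linearly from 0 to 1 on $[\theta/8,\theta/4]$. This changes its integral by $O(\theta^3)$. Restore the integral by adding a multiple of a fixed bump on $[1,2]$. We obtain a $C$-Lipschitz function $\widetilde\Phi$, supported in $[\theta/8,C]$, with integral zero and

$$\Phi-\widetilde\Phi\le C\theta^3\mathbf 1_{[1,2]}.\tag{4.5}$$

Its primitive $\Theta(s)=\int_0^s\widetilde\Phi$ is also supported in $[\theta/8,C]$.

*Step 2: the remaining $u$.* Put $\varphi_1=\varphi(\cdot/\theta^3)$. For $s\in[\theta/8,C]$, the pulse

$$\psi^s(t)=a\varphi_1(t)-a\varphi_1(t-s)$$

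satisfies (4.3). Define the even functions $Q_\pm=a\,n(\pm a\varphi_1)*\varphi_1$ and $Q=Q_++Q_-$. Then

$$\int n(\psi^s(t))\psi^s(t+u)\,dt=Q_+(u)-Q_-(u)-Q_+(u-s)+Q_-(u+s).$$

Differentiating this identity at $u$ and at $-u$ gives $P_{\psi^s}(u)=Q'(u-s)$ for $u\ge0$. The function $Q$ is nonnegative and supported in $[-2\theta^3,2\theta^3]$. By (4.2), $\int Q\ge caM\theta^6$ and $|Q'|,|Q''|\lesssim aM$.

Define a positive measure $\mathfrak m$ on pulses as follows. Give $\psi_0$ the mass $8K_0/(aM)$. Give the mass $|\Theta(s)|\,ds/\int Q$ to $\psi^s$ where $\Theta(s)<0$, and to its time reversal where $\Theta(s)>0$. Then

$$\Psi+\int P_\psi\,d\mathfrak m=\Phi-\widetilde\Phi*\frac Q{\int Q}.$$

The convolution differs from $\widetilde\Phi$ by at most $C\theta^3$, and both vanish on $[0,\theta/16]$. With (4.5), this gives

$$\Psi(u)+\int P_\psi(u)\,d\mathfrak m\le C\theta\min\{u^2,1\}.$$

Let $\Lambda$ be the reciprocal of the total mass of $\mathfrak m$. It has the required size.

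*Step 3: finitely many pulses.* Order the pulses by taking $\psi_0$ first, then the $\psi^s$ with $s$ increasing, and then their reversals with $s$ increasing. Along this order, the total variation of $P_\psi$ in the norm $\sup_u|P(u)|/\min\{u^2,1\}$ is $\lesssim aM$.

Cut $\Lambda\mathfrak m$ into consecutive pieces of masses $\pi_i$, splitting the atom if necessary, and take $\psi_i$ from the $i$th piece. The resulting error is at most $2/B$ times the total variation. This proves (4.4). □

Put $\omega_j=2^{-j}$. Call $j$ and $l$ *neighbors* if $|j-l|\le\max\{j,l\}^{2/3}$. This includes $j=l$. For neighbors, $\omega_l/\omega_j=2^{o(j)}$.

**Lemma 4.3** *There are smooth periodic functions $\zeta_j$ with integer periods, and numbers $\varepsilon_j$ with $a_jM_j\lesssim\varepsilon_j\le Ca_jM_j$, that have the following properties. Write $n_j=n\circ\zeta_j$, and let $m_{jl}(u)$ be the mean over $t$ of $n_j(t)\dot\zeta_l(t+u)$.*

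(a) *We have $|\zeta_j|\le a_j$ and $|\dot\zeta_j|\lesssim a_j\omega_j$. The function $\zeta_j$ vanishes within $2/\omega_j$ of every multiple of $\ell/\omega_j$.*

(b) *For $\omega_j|u|\le2^j$,*

$$-m_{jj}(u)-m_{jj}(-u)\le\varepsilon_j\omega_j\big(-\Psi(\omega_ju)+j^{-2}\min\{\omega_j^2u^2,1\}\big).$$

(c) *Let $j\ne l$ and $i=\min\{j,l\}$. If $j,l$ are neighbors, then $\sup|m_{jl}|\le i^{-2}\varepsilon_i\omega_i$. Otherwise, $\sup|n_j|\sup|\dot\zeta_l|\le i^{-2}\varepsilon_i\omega_i$.*

(d) *The Fourier series $\zeta_j(t)=\sum_\lambda c_{j\lambda}e^{\mathrm i\lambda\omega_jt}$ satisfies*

$$\sum_\lambda|c_{j\lambda}|(1+|\lambda|)^3\lesssim a_j^{1/4},\qquad\sum_\lambda|c_{j\lambda}|(1+|\lambda|)^5\lesssim a_j^{-3/4}.$$

*If $j,l$ are neighbors and $c_{l\lambda}\ne0$, then $e^{-\mathrm i\lambda\omega_lt}n_j(t)$ minus its mean has a primitive bounded by $2^{o(j)}M_j/\omega_j$, uniformly in $l$ and $\lambda$.*

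*Apart from the location of the zeros, these properties persist when each $\zeta_j$ is translated.*

*Proof* Let $B=B_j=2^{\lceil K_1\sqrt j\rceil}$, where the constant $K_1$ will be chosen large. Choose $B$ primes $p_1,\dots,p_B\in[B^2,2B^2]$, never using a prime twice, even for different $j$. This is possible because, by Chebyshev's estimates, the interval contains more than $jB$ primes.

Put $\varsigma=\sum_i(\ell Bp_i)^{-1}$, which is comparable to $B^{-2}$. Apply Lemma 4.2 with $\pi_i=(\varsigma\ell Bp_i)^{-1}$, and set

$$\zeta_j(t)=\sum_{i=1}^B\sum_{k\in\mathbb Z}\psi_i\big(\omega_jt-\ell(i+Bp_ik)\big),\qquad\varepsilon_j=\varsigma\Lambda_j.$$

We call each inner sum a *train*. Time is divided into slots of length $\ell/\omega_j$, and the $i$th train uses only slots whose number is congruent to $i$ modulo $B$. So the trains have disjoint supports, and (a) holds.

Since $n(0)=0$, the mean $m_{jl}$ is a sum over pairs of trains. The pairs of *distinct* trains contribute in total at most

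$$\sup|n_j|\,\sup|\dot\zeta_l|\,B_j^{-2}B_l^{-2}\tag{4.6}$$

in absolute value. To see this, shift $t$ by the integer multiples of a large power of two. The slot residues at $t$ and $t+u$ do not change, so only one pair of trains can contribute. If their primes $p,p'$ are distinct, then by the Chinese remainder theorem both slots are occupied for a fraction at most $1/(pp')$ of the shifts. Averaging gives (4.6).

For (b), measure time in units of $1/\omega_j$. The pairs of equal trains contribute

$$\sum_i\frac1{\ell Bp_i}\sum_{k\in\mathbb Z}P_{\psi_i}(u-\ell Bp_ik).$$

The terms with $k=0$ are bounded by (4.4). A term with $k\ne0$ vanishes unless $p_ik$ is the integer nearest to $u/(\ell B)$. For $|u|\le2^j$, this nonzero integer has at most $j$ prime divisors. Hence these terms, together with the pairs of distinct trains, contribute at most

$$2^{C\sqrt j}a_jM_j(jB^{-3}+B^{-4})\le2^{C'\sqrt j}\varepsilon_j/B.$$

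They vanish for $|u|\le1$. The constants are independent of $K_1$, so (b) holds when $K_1$ is large.

For distinct neighbors, (4.6) is at most $2^{C\sqrt i}B_i^{-2}\varepsilon_i\omega_i$, again with $C$ independent of $K_1$. This gives the first part of (c) for large $K_1$, which we now fix.

For the second part, put $i'=\max\{j,l\}$. Then

$$\sup|n_j|\sup|\dot\zeta_l|\le2^{C\sqrt{i'}}\max\Big\{\frac{M_{i'}}{M_i},\frac{\omega_{i'}}{\omega_i}\Big\}\varepsilon_i\omega_i\le2^{C'\sqrt{i'}-(i'-i)/100}\varepsilon_i\omega_i.$$

This suffices because $i'-i>(i')^{2/3}$.

The Fourier estimates follow from (4.3), by applying Parseval's identity and the Cauchy–Schwarz inequality to each train. Finally, $\lambda\omega_l$ is a frequency of one train of $\zeta_l$. So $e^{-\mathrm i\lambda\omega_lt}n_j(t)$ is a sum of $B_j$ functions, each bounded by $M_j$ and with a period at most $2^{o(j)}/\omega_j$. This proves (d). □

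### 4.3 An accelerating trajectory

Fix a large $j_0$. In this subsection, $o(1)$ denotes a quantity that tends to zero as $j_0\to\infty$.

For $j\ge j_0$, choose a multiple $N_j$ of $\ell$ with

$$1-4j^{-4}\le\varepsilon_j(N_j-2)\le1-2j^{-4}.$$

By (4.2), $\varepsilon_j\ge2^{-j/50-o(j)}$, so $N_j\le2^j$. Divide $(-\infty,0]$ into consecutive intervals $\dots,I_{j_0+1},I_{j_0}$, where $I_j$ has length $N_j/\omega_j$. The first and last subintervals of length $1/\omega_j$ are the *ends* of $I_j$, and the rest is its *core*. Define

$$\omega=\omega_j\ \text{ on }I_j,\qquad\mu=\begin{cases}j^{-2}\varepsilon_j\omega_j&\text{on the core of }I_j,\\ j^{-2}\omega_j&\text{on the ends of }I_j.\end{cases}$$

Then

$$\mu\ge\omega^{1.03},\qquad\int_{-\infty}^0\mu\le C\sum_{j\ge j_0}j^{-2}=o(1).\tag{4.7}$$

Put

$$\sigma(s,t)=\Big|\int_s^t\omega\Big|,\qquad d(s,t)=\min\{1,\sigma(s,t)\},\qquad\|U\|_*=\sup|U|+\sup\frac{|\dot U|}\omega.$$

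Then $|U(s)-U(t)|\le2\|U\|_*d(s,t)$. Therefore

$$|[U,V]|\le4\|U\|_*\|V\|_*d^2.\tag{4.8}$$

Also, $[U,V](s,t)=0$ whenever $V(s)=V(t)=0$.

The next lemma is the main step of the construction.

**Lemma 4.4** *There are functions $\zeta:(-\infty,0]\to\mathbb R$ and $z:(-\infty,0]\to H$, with Lipschitz derivatives, such that $g(\zeta)+\frac12|z|^2=0$,*

$$\|\zeta\|_*=o(1),\quad\|z\|_*\le C,\quad|\ddot\zeta|+|\ddot z|\le\omega^{1.99},\quad|z(s)-z(t)|\ge c\,d(s,t),\tag{4.9}$$

*and*

$$[g'(\zeta),\dot\zeta](s,t)+[z,\dot z](s,t)\le C\big(\mu(s)+\mu(t)\big)d(s,t)^2.\tag{4.10}$$

*Proof* Call a function of $(s,t)$ *admissible* if it is bounded above by the right side of (4.10). We build $z$ from components in mutually orthogonal subspaces of $H$. Write $u=t-s$.

*Step 1: the main component.* Choose a smooth function $\vartheta:I_j\to[0,\pi/2]$ that equals 0 near the left endpoint and $\pi/2$ near the right endpoint. On the core, let $\sin^2\vartheta$ be affine, with slope $\varepsilon_j\omega_j$ and value $1/2$ at the midpoint. By the choice of $N_j$, we can arrange that

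$$|\dot\vartheta|\le Cj^{-2}\omega_j,\qquad|\ddot\vartheta|\le Cj^{-2}\omega_j^2.$$

On $I_j$, put $A_j=\cos\vartheta$, $A_{j-1}=\sin\vartheta$, and $A_i=0$ for all other $i$. Let $h_i(t)=h(\cdot-\omega_it)$, in a separate copy of $L_2(\mathbb R)$ for each $i$, and set $Y=\sum_iA_ih_i$. Then $|Y|^2=\Gamma(0)$, $\|Y\|_*\le C$, $|\ddot Y|\le C\omega^2$ and

$$\tfrac12|Y(s)-Y(t)|^2=\Gamma(0)-\sum_iA_i(s)A_i(t)\Gamma(\omega_iu)\ge c\,d(s,t)^2.\tag{4.11}$$

The inequality holds because the weights $A_i(s)A_i(t)$ are nonnegative with sum at most 1, and $d\le\omega_i|u|$ whenever the $i$th weight is nonzero. Applying $\partial_s+\partial_t$ to the identity in (4.11) gives

$$[Y,\dot Y]=-\sum_i\big(\dot A_i(s)A_i(t)+A_i(s)\dot A_i(t)\big)\Gamma(\omega_iu).$$

Suppose that $s,t$ lie in the core of $I_j$. For $i=j$ and $i=j-1$, the bracket equals

$$\mp\varepsilon_j\omega_j\Big(1+\frac{(A_i(s)-A_i(t))^2}{2A_i(s)A_i(t)}\Big),$$

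respectively, and $A_i\ge j^{-2}$. Hence

$$[Y,\dot Y]=\varepsilon_j\omega_j\Psi(\omega_ju)+O(j^8\varepsilon_j^3\omega_jd^2),\tag{4.12}$$

and the error term is admissible.

In all other cases, $[Y,\dot Y]$ is itself admissible. Indeed, by the support of $\Gamma$, it vanishes unless $s,t$ lie in the same or adjacent intervals and one of them lies in an end, say of $I_j$. In that case (3.2) gives $[Y,\dot Y]=\sum_i[A_ih_i,\dot A_ih_i]$, which is $O(j^{-2}\omega_jd^2)$ by (4.8).

*Step 2: the signal and the linear part of $g'$.* Translate $\zeta_j$ so that a slot begins at the left endpoint of $I_j$. Then $\zeta_j$ vanishes on the ends of $I_j$. Let $\chi_j$ be a smooth cutoff, with values in $[0,1]$ and support in $I_j$, which equals 1 on the core and vanishes within $1/(2\omega_j)$ of the endpoints. We take $|\dot\chi_j|\le C\omega_j$ and $|\ddot\chi_j|\le C\omega_j^2$. Put $\zeta=\sum_j\chi_j\zeta_j$. Then $\|\zeta\|_*=o(1)$ and

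$$n(\zeta)=\sum_j\chi_jn_j,\qquad\dot\zeta=\sum_j\chi_j\dot\zeta_j.$$

Regard complex $l_2$, indexed by the frequencies of $\zeta_j$, as a real Hilbert space. Let $L_j$ be multiplication by $\mathrm i\lambda\omega_j$, which is skew-symmetric. Put

$$b_{j\lambda}=\sqrt{|c_{j\lambda}|(1+|\lambda|)},\quad b_j(t)=(b_{j\lambda}e^{\mathrm i\lambda\omega_jt})_\lambda,\quad e_j=(\overline{c_{j\lambda}}/b_{j\lambda})_\lambda,\quad e_j'=-L_je_j.$$

Then

$$\dot b_j=L_jb_j,\qquad\zeta_j=\langle b_j,e_j\rangle,\qquad\dot\zeta_j=\langle b_j,e_j'\rangle,$$

with $|e_{j\lambda}|\le b_{j\lambda}$ and $|e'_{j\lambda}|\le\omega_jb_{j\lambda}$. By Lemma 4.3(d) and (4.2),

$$\Big(\sum_\lambda(1+|\lambda|)^2b_{j\lambda}^2\Big)^{1/2}\le2^{-j/1600+o(j)},\qquad\Big(\sum_\lambda(1+|\lambda|)^4b_{j\lambda}^2\Big)^{1/2}\le2^{3j/800+o(j)}.\tag{4.13}$$

In the direct sum of these spaces, let $b=(\chi_jb_j)_j$ and $e=(e_j)_j$. Then $\zeta=\langle b,e\rangle$ and $|e|=o(1)$. So $T=(I-\gamma\,e\otimes e)^{1/2}$ is well defined and close to $I$. The component

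$$Z_0=Tb-g'(0)T^{-1}e$$

satisfies

$$\begin{gathered}[Z_0,\dot Z_0]+\gamma[\zeta,\dot\zeta]=[b,\dot b]=\sum_j[\chi_jb_j,\dot\chi_jb_j],\\ \tfrac12|Z_0|^2+g'(0)\zeta+\tfrac\gamma2\zeta^2=\tfrac12|b|^2+\text{const}.\end{gathered}\tag{4.14}$$

*Step 3: the nonlinear part of $g'$.* Let $(j,l)$ be an ordered pair of neighbors. We work in a new copy of the space containing $b_l$. Let $\hat n_\lambda$ be the mean of $e^{-\mathrm i\lambda\omega_lt}n_j(t)$, and let $G_\lambda$ be the primitive provided by Lemma 4.3(d). Define

$$r_{jl}(t)=\big(-e'_{l\lambda}e^{\mathrm i\lambda\omega_lt}G_\lambda(t)\big)_\lambda,\qquad\tilde e_{jl}(t)=\big(e'_{l\lambda}\hat n_\lambda e^{\mathrm i\lambda\omega_lt}\big)_\lambda.$$

Direct calculation gives

$$\dot r_{jl}=L_lr_{jl}-n_je_l'+\tilde e_{jl},\qquad\langle b_l(t),\tilde e_{jl}(s)\rangle=m_{jl}(t-s).$$

Define the component $Z_{jl}$ and two auxiliary functions by

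$$Z_{jl}=\chi_lb_l+\chi_jr_{jl},\qquad V_{jl}=\chi_j(\tilde e_{jl}-n_je_l'),\qquad V'_{jl}=\dot\chi_lb_l+\dot\chi_jr_{jl}.$$

Then $\dot Z_{jl}-L_lZ_{jl}=V_{jl}+V'_{jl}$. We have $\chi_j\chi_l=0$ for $j\ne l$. Also $m_{jj}(0)=0$, because $n(\zeta_j)\dot\zeta_j$ is the derivative of a periodic function. Hence (3.2) gives

$$[Z_{jl},\dot Z_{jl}]+[\chi_jn_j,\chi_l\dot\zeta_l]=\mathcal A_{jl}+[\chi_jr_{jl},V_{jl}]+[Z_{jl},V'_{jl}],\tag{4.15}$$

where

$$\mathcal A_{jl}(s,t)=-\chi_j(s)\chi_l(t)m_{jl}(u)-\chi_j(t)\chi_l(s)m_{jl}(-u).$$

In the same way,

$$\langle Z_{jl},\dot Z_{jl}\rangle+\chi_j\chi_ln_j\dot\zeta_l=\langle\chi_jr_{jl},V_{jl}\rangle+\langle Z_{jl},V'_{jl}\rangle.\tag{4.16}$$

Call $(\chi_jr_{jl},V_{jl})$, $(Z_{jl},V'_{jl})$ and $(\chi_jb_j,\dot\chi_jb_j)$ the *remainder pairs*. Put $\delta_j=2^{-j/2000}$. We have $|n_j|\le M_j\le Ca_j$ and $|\dot n_j|\lesssim a_j\omega_j$. So (4.13) and the bound on $G_\lambda$ give

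$$\begin{gathered}\|\chi_jr_{jl}\|_*\le\delta_jM_j,\qquad\|V_{jl}\|_*\le\delta_ja_j\omega_j,\\ \|Z_{jl}\|_*+\|\chi_jb_j\|_*\le\delta_j,\qquad\|V'_{jl}\|_*+\|\dot\chi_jb_j\|_*\le\delta_j\omega_j.\end{gathered}$$

The function $V_{jl}$ vanishes outside $I_j$. The functions $V'_{jl}$ and $\dot\chi_jb_j$ vanish outside the ends of $I_j$ and $I_l$. Each $j$ has at most $j$ neighbors, and $a_jM_j\lesssim\varepsilon_j$. Consequently, for every $t$,

$$\sum_{(U,V):\,V(t)\ne0}\|U\|_*\|V\|_*\le\mu(t),\tag{4.17}$$

where the sum is over remainder pairs. By (4.8), the sum of $[U,V]$ over all remainder pairs is admissible.

*Step 4: summation.* Let $z_1=(Y,Z_0,(Z_{jl}))$. By (4.14) and (4.15), the function $[g'(\zeta),\dot\zeta]+[z_1,\dot z_1]$ equals an admissible function plus

$$[Y,\dot Y]+\sum_{\text{neighbors}}\mathcal A_{jl}+\sum_{\text{non-neighbors}}[\chi_jn_j,\chi_l\dot\zeta_l].$$

A term with $j\ne l$ vanishes unless one of $s,t$ lies in the support of $\chi_j$ and the other in the support of $\chi_l$. Then $d=1$, only two ordered pairs contribute, and both terms are admissible by Lemma 4.3(c).

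The term $\mathcal A_{jj}$ vanishes unless $s,t\in I_j$. If one of these points lies in an end, then Lemma 4.3(b) gives $\mathcal A_{jj}\le C\varepsilon_j\omega_jd^2$, which is admissible. If both lie in the core, then the term $-\varepsilon_j\omega_j\Psi(\omega_ju)$ in Lemma 4.3(b) cancels the main term of (4.12), and the rest is admissible. Thus (4.10) holds for $z_1$.

*Step 5: the constraint.* Let $\mathcal E=g(\zeta)+\frac12|z_1|^2$. Then $\mathcal E=\frac12g(0)+o(1)<0$. Add a scalar component $z_0=\sqrt{-2\mathcal E}$, and put $z=(z_0,z_1)$. Now $g(\zeta)+\frac12|z|^2=0$.

By (4.14) and (4.16),

$$\dot z_0=-\frac1{z_0}\sum\langle U,V\rangle,$$

where the sum is over remainder pairs. By (4.17), $|\dot z_0|\le C\mu$, so $\|z_0\|_*+\|1/z_0\|_*\le C$. Hence $\|\langle U,V\rangle/z_0\|_*\le C\|U\|_*\|V\|_*$. By (4.8) and (4.17), $[z_0,\dot z_0]$ is admissible and $|\ddot z_0|\le C\omega^2$. This proves (4.10).

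Differentiating $\dot b_j=L_jb_j$ and $\dot Z_{jl}=L_lZ_{jl}+V_{jl}+V'_{jl}$, and using (4.13), bounds the second derivatives of $\zeta$, $Z_0$ and $(Z_{jl})$ on $I_j$ by $2^{3j/800+o(j)}\omega_j^2$. Together with (4.11) and the preceding estimates, this gives (4.9). □

We next let the norm decay slowly, in order to absorb the right side of (4.10).

**Lemma 4.5** *There are a curve $\xi:(-\infty,0]\to W$, with $\|\xi\|_0\le1$, and a Lipschitz function $\kappa(t)\in[c,C]$ such that $x=R\xi$ and $F=-\kappa\dot\xi$ satisfy*

$$c\omega\le|F|\le C\omega,\qquad|\dot F|\le C\omega^{1.99},\qquad\langle x,F\rangle\ge c\omega^{1.03},$$

$$[x,F](s,t)\ge c\max\{\omega(s),\omega(t)\}^{1.03}d(s,t)^2.\tag{4.18}$$

*Proof* In this proof, subscripts $s,t$ denote values at those times. Put $\hat\xi=(w_0+\zeta w_1,z)$ and $\kappa_t=\kappa(\zeta_t)$. Let $\Delta(s,t)=1-\langle R\hat\xi_s,\hat\xi_t\rangle$.

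Replacing $z_t$ by $|z_t|z_s/|z_s|$ in $\hat\xi_t$ gives another unit vector, at which the functional $R\hat\xi_s$ is at most 1. So (4.1) yields

$$\Delta(s,t)\ge\kappa_s\big(|z_s||z_t|-\langle z_s,z_t\rangle\big)=\frac{\kappa_s}2\big(|z_s-z_t|^2-(|z_s|-|z_t|)^2\big)\ge c\,d^2.\tag{4.19}$$

Here we used (4.9) and $\big||z_s|-|z_t|\big|\le C|\zeta_s-\zeta_t|=o(1)d$.

For a constant $K_2$ to be chosen, put

$$\nu_t=K_2\int_{-\infty}^0\mu(s)e^{-\sigma(s,t)}\omega(s)\,ds.$$

Every $t$ lies in an interval of $\sigma$-length 1 on which $\mu$ is constant. Also $\omega(s)\le2e^{\sigma(s,t)/2}\omega(t)$. For fixed $K_2$, these facts and (4.7) give

$$\nu\ge K_2\mu/3,\qquad\nu=o(1)\omega,\qquad\int\nu=o(1),\qquad|\dot\nu|\le\omega\nu.$$

The last inequality implies $|\nu_s-\nu_t|\le(\nu_s+\nu_t)d$.

Set $\rho_t=\exp\big(-\int_{-\infty}^t\nu/\kappa\big)$ and $\xi=\rho\hat\xi$. Then $\rho=1-o(1)$ and

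$$x=\rho R\hat\xi,\qquad F=-\rho\kappa\,\frac{d\hat\xi}{dt}+\nu\xi.$$

Since $g'(\zeta)\dot\zeta+\langle z,\dot z\rangle=0$, formula (4.1) gives $\langle x,F\rangle=\nu\rho^2$ and

$$\begin{aligned}[x,F]={}&-\rho_s\rho_t\kappa_s\kappa_t\big([g'(\zeta),\dot\zeta]+[z,\dot z]\big)\\&+\rho_s\rho_t\big(\nu_t\Delta(s,t)+\nu_s\Delta(t,s)\big)+(\rho_s-\rho_t)(\nu_s\rho_s-\nu_t\rho_t).\end{aligned}$$

By (4.10), the first term is at least $-CK_2^{-1}(\nu_s+\nu_t)d^2$. By (4.19), the second is at least $c(\nu_s+\nu_t)d^2$. These two constants do not depend on $K_2$. The third term is $o(1)(\nu_s+\nu_t)d^2$, since $|\rho_s-\rho_t|=o(1)d$.

Choosing first $K_2$ and then $j_0$ large proves (4.18). The remaining estimates follow from (4.7) and (4.9), the latter of which implies $|\dot z|\ge c\omega$. □

### 4.4 The lower bound

**Theorem 4.6** *Let $E$ be an infinite-dimensional, uniformly smooth and 2-uniformly convex real Banach space whose norm does not come from an inner product. Let $\tau>0$ and $\beta\in[0,1)$. There is $c_*=c_*(E,\tau,\beta)>0$ with the following property.*

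*For every $N\ge1$ there are a 1-inverse strongly monotone map $f:E\to E^*$ with $f(0)=0$, and a point $v_1$ with $\|v_1\|\le1$, for which Algorithm 1 gives*

$$\|f(v_N)\|\ge c_*.$$

*If $\beta=0$, we may also require that $f(y_k)=f(v_{k+1})$ for $1\le k<N$.*

*Proof* *Step 1: discretization.* Put $q=1/(1-\beta)$. For real $k\le q$, define $t_k$ by $\int_{t_k}^0dt/\kappa=q-k$, and write $\Omega_k=\omega(t_k)$. Define a sequence by $S_1=0$ and

$$S_{k+1}-S_k=\xi(t_{k+1})-\xi(t_k)+F(t_{k+q}),\quad k=0,-1,-2,\dots$$

Since $\frac d{dk}\xi(t_k)=-F(t_k)$, Lemma 4.5 gives $|S_{k+1}-S_k|\le C\Omega_k^{1.99}$.

Starting from 1 and moving left, divide $(-\infty,1]$ into blocks, where the block with right endpoint $k$ has length $\lfloor\Omega_k^{-1/2}\rfloor$. On each block, $\Omega_k$ varies by a factor of at most 2. Let $\widetilde S$ be the cubic on each block that agrees with $S$ at both endpoints and has derivative zero there. Then $\widetilde S$ is $C^1$, and

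$$|\widetilde S(k)-S_k|\le C\Omega_k^{1.49}\quad(k\in\mathbb Z),\qquad|\widetilde S'(k)|\le C\Omega_k^{1.99},\qquad|\widetilde S''(k)|\le C\Omega_k^{2.49}.$$

For real $k\le q$, put

$$F_k=F(t_k)-\widetilde S(k-q+1)+\widetilde S(k-q).$$

For integers $k\le0$, put

$$\xi_k=\xi(t_k)+\widetilde S(k)-S_k,\qquad\eta_k=\xi_k-qF_k.$$

Then, exactly,

$$\xi_{k+1}=\xi_k-F_{k+q}\quad(k\le-1).\tag{4.20}$$

Moreover,

$$|\xi_k-\xi(t_k)|+|\eta_k-\xi(t_{k+q})|\le C\Omega_k^{1.49}.\tag{4.21}$$

*Step 2: passage to $E^*$.* Given $N$, choose a finite-dimensional space $W_0=X\oplus H_0$ containing $\xi_k,F_k,F_{k+q}$ for the integers $1-N\le k\le0$. The map $R$ sends $W_0$ into itself, by rotation invariance in $H$.

For a linear map $\iota:W_0\to E^*$, let $\iota^*:E\to W_0$ be its adjoint. Put

$$R_\iota=\iota^*J^{-1}\iota=\nabla\tfrac12\|\iota\,\cdot\,\|^2.$$

By Lemma 4.1(a) and the convergence of gradients of convex functions [15, Theorem 25.7], we can choose $\iota$ such that $\frac12\|\cdot\|_0\le\|\iota\,\cdot\,\|\le\frac32\|\cdot\|_0$ and

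$$|R_\iota\xi_k-R\xi_k|+|R_\iota\eta_k-R\eta_k|\le\Omega_k^{1.49},\quad1-N\le k\le0.$$

Consider the finitely many pairs

$$(0,0),\qquad(R_\iota\xi_k,F_k),\qquad(R_\iota\eta_k,F_{k+q})\qquad(1-N\le k\le0).\tag{4.22}$$

By (4.21), each pair other than $(0,0)$ has the form $(p,F_k)$, where $k\in\mathbb Z\cup(q+\mathbb Z)$ and $|p-x(t_k)|\le C\Omega_k^{1.49}$.

*Step 3: the pairwise inequalities.* Take two such pairs $(p,F_k)$ and $(p',F_l)$ with $k\ne l$. Put $\Omega=\max\{\Omega_k,\Omega_l\}$ and $d=d(t_k,t_l)$. Since $|k-l|\ge c$, we have $d\ge c\Omega$. If $d<1$, then also $|k-l|\le Cd/\Omega$, and $\omega$ varies by a factor of at most 2 between $t_k$ and $t_l$. Lemma 4.5 and the bounds on $\widetilde S$ therefore give

$$\begin{aligned}|x(t_k)-x(t_l)|&\le Cd,&|(p-p')-(x(t_k)-x(t_l))|&\le C\Omega^{0.49}d,\\ |F_k-F_l|&\le C\Omega^{0.99}d,&|(F_k-F_l)-(F(t_k)-F(t_l))|&\le C\Omega^{1.49}d.\end{aligned}$$

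By (4.18), for large $j_0$,

$$\langle p-p',F_k-F_l\rangle\ge(c\Omega^{1.03}-C\Omega^{1.48})d^2\ge c'\Omega^{-0.95}|F_k-F_l|^2.$$

Likewise,

$$\langle p,F_k\rangle\ge c\Omega_k^{1.03}-C\Omega_k^{1.99}\ge c'\Omega_k^{-0.95}|F_k|^2.$$

Pairs with the same index have the same second entry. Hence, for any prescribed $\Lambda$, the data (4.22) satisfy the inequality of Lemma 3.3 once $j_0$ is large. This choice of $j_0$ is independent of $N$.

*Step 4: the map.* Extend the data to $G:W_0\to W_0$ by Lemma 3.3, and set

$$f=\frac q\tau\,\iota\,G\,\iota^*.$$

Then $f(0)=0$ and

$$\langle v-v',f(v)-f(v')\rangle\ge\frac{q\Lambda}\tau|G\iota^*v-G\iota^*v'|^2\ge\frac{c\Lambda\tau}q\|f(v)-f(v')\|^2.$$

Fix $\Lambda$ so that the last coefficient is at least 1, and then fix $j_0$.

By (4.20) and (4.22), the points

$$v_{N+k}=J^{-1}\iota\xi_k,\qquad y_{N+k}=J^{-1}\iota\eta_k\qquad(1-N\le k\le0)$$

obey Algorithm 1. They satisfy $\|v_1\|\le2$ and

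$$\|f(v_N)\|=\frac q\tau\|\iota F_0\|\ge c\,2^{-j_0}.$$

If $\beta=0$, then $q=1$, and (4.22) shows that $f(y_k)=f(v_{k+1})$. Finally, replace $f$ by $\frac12f(2\,\cdot)$ and $v_1$ by $v_1/2$. This halves all iterates and residuals. □

**Corollary 4.7** *Let $E$ be as in Theorem 4.6, and let $\tau>0$. The lower bound of that theorem also holds for the proximal point algorithm [9],*

$$Jv_{k+1}+\tau f(v_{k+1})=Jv_k,$$

*and for Popov's algorithm [14] in the form*

$$y_0=v_1,\qquad Jy_k=Jv_k-\tau f(y_{k-1}),\qquad Jv_{k+1}=Jv_k-\tau f(y_k).$$

*Proof* Take the example with $\beta=0$. Since $f(y_k)=f(v_{k+1})$ and $J+\tau f$ is injective, both algorithms generate the same points $v_1,\dots,v_N$ as Algorithm 1. □

### 4.5 A characterization of the spaces with a uniform rate

For Algorithm 1 with $\beta=0$, define

$$r_N(E,\tau)=\sup\|f(v_N)\|.$$

The supremum is over all $v_1$ in the closed unit ball and all monotone 1-Lipschitz maps $f:E\to E^*$ having a zero in that ball. Other radii and Lipschitz constants reduce to this case by scaling.

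**Theorem 4.8** *Let $E$ be a uniformly smooth and 2-uniformly convex real Banach space, and let $0<\tau<\alpha$. The following statements are equivalent:*

(i) $\lim_{N\to\infty}r_N(E,\tau)=0$;

(ii) $\inf_Nr_N(E,\tau)=0$;

(iii) *$E$ is finite-dimensional, or its norm comes from an inner product.*

*Proof* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 4.6. We show that (iii) implies (i).

For a Hilbert space this is Theorem 1.2, whose short proof [4, 8] we recall. Put $a=f(v_k)$, $b=f(y_k)$ and $a'=f(v_{k+1})$. Monotonicity gives $\langle a'-a,b\rangle\le0$, and the Lipschitz condition gives $\|a'-b\|\le\|a-b\|$. Together these imply $\|a'\|\le\|a\|$. Summing Lemma 3.1, with $\alpha=1$, now yields

$$N(1-\tau)\tau^2\|f(v_N)\|^2\le4.$$

Let $E$ be finite-dimensional, and suppose that (i) fails. Then there are $\epsilon>0$, integers $N_i\to\infty$, and maps $f_i$ as in the definition of $r_N$, whose iterates satisfy $\|f_i(v^i_{N_i})\|\ge\epsilon$. These iterates are uniformly bounded by Lemma 3.1.

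After passing to a subsequence, $f_i\to f$ locally uniformly and $v^i_{N_i+k}\to u_k$ for every integer $k\le0$. The map $f$ is monotone and 1-Lipschitz, and it has a zero. The bounded sequence $\{u_k\}_{k\le0}$ obeys Algorithm 1 for $f$, and $\|f(u_0)\|\ge\epsilon$.

Summing Lemma 3.1 over $k<0$, and using (3.1) and the uniform continuity of $J$, shows that $f(u_k)\to0$ as $k\to-\infty$. So a cluster point $u^*$ of $u_k$, as $k\to-\infty$, is a zero of $f$. By Lemma 3.1 again,

$$\phi(u^*,u_0)\le\liminf_{k\to-\infty}\phi(u^*,u_k)=0.$$

Hence $u_0=u^*$, which contradicts $\|f(u_0)\|\ge\epsilon$. □

## 5 Discussion

Theorem 4.6 applies to $l_p$ and $L_p[0,1]$ for $1<p<2$. It also applies to $l_p^2\oplus_2l_2$ for these $p$. The latter space has a weakly sequentially continuous duality map, so it satisfies every hypothesis on $E$ in Theorem 1.1. Its Banach–Mazur distance to Hilbert space tends to 1 as $p\to2$.

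- The geometric speed suggested in [6] has no uniform substitute in these spaces. No bound on the last residual that tends to zero holds over the class considered, whatever constants $\tau$ and $\beta$ are used.
- The dimension-free rates of [4, 8] depend on the inner product itself. Among infinite-dimensional spaces satisfying $C_1$, every departure from the parallelogram law destroys them.
- For $E=l_p$ with $1<p<2$, the map $\iota$ in Theorem 4.6 can be chosen with range in finitely many coordinates. Hence $\inf_N\sup_mr_N(l_p^m,\tau)>0$, although $r_N(l_p^m,\tau)\to0$ for each fixed $m$ and admissible $\tau$.
- The obstruction differs from that of [3]. Ours needs no constraints, and by Theorem 4.8 it cannot occur in a fixed finite-dimensional space.
- The failure is specific to the last iterate. For $\beta=0$ and $\tau<\alpha$, Lemma 3.1 gives $\min_{k\le N}\|v_k-y_k\|=O(N^{-1/2})$ in every space considered. In our examples, $\|v_N-y_N\|$ is bounded away from zero, because $\|Jv_N-Jy_N\|\ge\tau c_*$.

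These are worst-case results. The maps depend on $N$ and are not claimed to be linear, and we have not estimated $c_*$.

## 6 Conclusion

We determined the uniformly smooth and 2-uniformly convex real Banach spaces in which the last iterate of the unconstrained extragradient algorithm, with a fixed admissible step size, has a uniform residual rate for monotone Lipschitz maps. They are exactly the finite-dimensional spaces and the Hilbert spaces. In all the others, the Krasnoselskii-type, Popov and proximal point algorithms with constant parameters have no such rate either, even for inverse strongly monotone maps.
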